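# One half is the threshold for restarting after well-conditioned second order cone cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective Gram-Schmidt orthonormalization restarts an interior point method by weakening the new cuts, at a cost that depends only on the dimensions. We ask how many cuts a cheap restart can leave unmodified. For nonsingular second order cone cuts with bounded individual condition numbers, the answer is asymptotically one half.

If $q$ such central cuts in $\mathbb R^m$ have a common interior direction, then a direction interior to $q/2$ of them can be found in polynomially many operations, however thin their intersection. In the worst case, no number of operations that depends only on the dimensions reaches $q/2+m$, even if each cut has condition number at most 8. This holds unconditionally for algorithms that use arithmetic and exact roots of polynomials of degree less than $3^{(m-1)/2}$. In the bit model, reaching $q/2+m$ can require exponentially long output, and the corresponding gap problem is PosSLP-hard. We also give lower bounds for cones of bounded dimension and for the number of positive eigenvalues attainable in a semidefinite cut.

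**Keywords:** Conic programming, cutting surface methods, restarts, algebraic complexity, hardness of approximation.

## 1 Introduction

A cutting surface algorithm searches for a point of a convex set in $\mathbb R^m$ by testing a center $\bar y$ of an outer approximation. When the test fails, an oracle supplies central cuts

$$A_i^*y\preceq_{K_i}A_i^*\bar y,\qquad i=1,\dots,q.$$

An interior point method must then move off $\bar y$. Write $S_i=-A_i^*$. A direction $d$ *clears* cut $i$ if $S_id\in\operatorname{int}K_i$. The cuts are *consistent* if one direction clears them all.

Mitchell and Basescu [16], extending [17], avoid the nonlinear program that such a direction would require. They weaken the cuts until a formula gives a direction. The cost does not depend on how thin the intersection of the cuts is, but every cut may be changed. How selective can such a procedure be? If it leaves $t$ cuts unmodified, it produces a direction that clears $t$ of the original cuts. We therefore study how many consistent cuts can be cleared cheaply.

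For linear cuts, one of $d$ and $-d$ clears half when $d$ is generic. Linear programming clears all of them in polynomial time, and recent preprints report strongly polynomial algorithms (see [8, 24]; we do not use them). For second order cone cuts a generic direction need not clear any.

We show that half of the cuts can still be cleared when they are nonsingular, at a cost polynomial in the dimensions and in the logarithm of their individual condition numbers (Theorem 1). Our main results say that the fraction $1/2$ cannot be improved, even for cuts of condition number at most 8:

- Clearing $q/2+m$ cuts requires an unbounded number of operations in fixed dimension, for algorithms using arithmetic and roots of degree less than $3^{(m-1)/2}$ (Theorem 2).
- For some rational instances, every rational direction that clears this many cuts has exponentially many bits (Theorem 3).
- Distinguishing consistent instances from those in which no direction clears this many is PosSLP-hard (Theorem 4).

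The hard cuts are cones over ellipsoids that are almost congruent balls. For exact balls, finding a common point is a convex quadratic program.

Each lower bound has a predecessor that concerns exact optimization or satisfying *all* constraints. Galois obstructions in convex optimization go back to Bajaj [4]. See [18] for the algebraic degree of semidefinite programs, [14] for exact algorithms, [5] for computation with roots of bounded degree, and [22] for doubly logarithmic lower bounds on root approximation. Exponentially long solutions appear in Khachiyan's example [21], and Tarasov and Vyalyi [23] reduced circuit comparison to semidefinite feasibility.

Those results do not address solutions that may violate a constant fraction of the constraints. The new ingredient here is a convex system that determines a prescribed point even after almost half of its constraints are deleted. For linear inequalities, the fraction $1/2$ is familiar from maximum feasible subsystems [3] and agnostic learning [12], where the NP-hardness requires inconsistent systems.

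The algorithm is given in §2 and the hard cuts are built in §3. The algebraic tools of §4 lead to the arithmetic lower bound in §5. The bit model is treated in §6, and small cones and semidefinite cuts in §7. Appendix A states the results we quote.

### Notation and scaling

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The second order cone is $\{s=(s_0,\bar s):s_0\ge\|\bar s\|\}$. For a second order cone cut, put

$$M_i=S_i^T\operatorname{diag}(1,-1,\dots,-1)S_i,\qquad \kappa_i=\|S_i\|^2\,\|M_i^{-1}\|.$$

The cut is *nonsingular* if $M_i$ is invertible, and $\kappa_i$ is then its *condition number*. It is unchanged by scaling $S_i$, and it is at most $\operatorname{cond}(S_i)^2$ when $S_i$ is square. It carries no information about how different cuts intersect.

The *$\nu$-tilt* of a cut replaces $s=S_id$ by $(s_0,(1-\nu)\bar s)$. This is the weakening in Step 5(c) of [16].

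## 2 Keeping half of the cuts

Both the algorithm and the lower bounds use vectors in quantitatively general position.

**Lemma 1** *Let $k,r\ge1$, let $\beta\in(0,1/2]$ be rational, and put $\alpha(k,r)=\frac12(kr)^{-k^2}$. In polynomial time one can compute $c_1,\dots,c_r\in\mathbb Q^k$ with $1-\beta\le\|c_j\|\le1$ such that, for each $g\neq0$, at most $k-1$ indices satisfy $|c_j^Tg|<\alpha(k,r)\|g\|$.*

**Proof:** Let $c_j$ be a suitable positive rational multiple of $v_j=(1,j,\dots,j^{k-1})$. Any $k$ of the $v_j$ form a nonsingular integer matrix of norm at most $\Lambda=kr^{k-1}$. Its least singular value is at least $\Lambda^{1-k}$, so one of these $k$ vectors has $|v_j^Tg|\ge\Lambda^{1-k}\|g\|/\sqrt k$. Since $\|v_j\|\le\Lambda/\sqrt k$, we get $|c_j^Tg|\ge\frac12\Lambda^{-k}\|g\|\ge\alpha(k,r)\|g\|$. □

**Theorem 1** *Suppose we are given $q$ consistent nonsingular second order cone cuts, a bound $\kappa\ge\max_i\kappa_i$, and $\nu\in(0,1)$. One can compute a direction that clears at least $q/2$ of the cuts and the $\nu$-tilts of all of them. The number of arithmetic operations and square roots is polynomial in the dimensions, $\log\kappa$ and $\log(1/\nu)$. For rational data the algorithm runs in polynomial time.*

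**Proof:** Divide each $S_i$ by the sum of the absolute values of its entries. After increasing $\kappa$ by a polynomial factor, we have $\|S_i\|\le1$ and

$$\|S_id\|\ge\|M_id\|\ge\|d\|/\kappa\quad\text{for all }d.$$

Put $\alpha=\alpha(m,qm)$, $\rho=\alpha\nu/(50\kappa)$ and $\theta=\rho^2$.

We first clear all the $\theta$-tilts. If a unit vector $d^*$ clears all cuts, then $s=S_id^*$ has $s_0\ge1/(2\kappa)$, and so $s_0-(1-\theta/2)\|\bar s\|\ge\theta/(4\kappa)$. Hence the open ball of radius $\theta/(8\kappa)$ about $d^*$ clears all the $\theta/2$-tilts.

If a trial point fails a $\theta$-tilt with slack $s$, choose $\lambda$ with $1-\theta\le\lambda\|\bar s\|\le1-\theta/2$, or $\lambda=0$ if $\bar s=0$. The inequality $s_0'>\lambda\bar s^T\bar s'$ on the slack $s'$ separates the trial point from that ball, and $\lambda$ can be rational for rational data. The ellipsoid method [11] therefore finds, within the stated cost, a direction $d$ clearing all the $\theta$-tilts.

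Scale $d$ so that $1/2\le\|d\|\le1$. For every $i$,

$$(S_id)_0\ge\frac1{6\kappa},\qquad d^TM_id\ge-2\theta,\qquad\|M_id\|\ge\frac1{2\kappa}.$$

Among the $qm$ vectors of Lemma 1 (with $\beta=1/2$), some $c$ satisfies $|c^TM_id|\ge\alpha/(2\kappa)$ for all $i$. Let $d_\pm=d\pm\rho c$. For each $i$, one choice of sign gives

$$d_\pm^TM_id_\pm\ge-2\theta+\rho\alpha/\kappa-\rho^2>0.$$

Also $(S_id_\pm)_0\ge1/(6\kappa)-\rho>0$. Thus each cut is cleared by $d_+$ or $d_-$, and one of the two clears at least half.

Finally, $s=S_id$ satisfies $s_0-(1-\nu)\|\bar s\|\ge(\nu-\theta)s_0\ge\nu/(12\kappa)$. Passing to $d_\pm$ changes the left side by at most $2\rho\le\nu/(25\kappa)$, so both directions clear every $\nu$-tilt. □

## 3 Cuts that pin down a point

**Definition 1** *Convex quadratics $Q_1,\dots,Q_q$ on a Euclidean affine space* pin *a point $w^*$ with* threshold $t$ *and* margin $\mu>0$ *if they all vanish at $w^*$ and, for every direction $v$, all but at most $t$ indices satisfy*

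$$\nabla Q_j(w^*)^Tv\ge\mu\|v\|.$$

**Lemma 2** *In this situation, let $\sigma$ be affine with $\|\nabla\sigma\|\le\mu/2$. If $Q_j(w)\le\sigma(w)$ for more than $t$ indices, then $\|w-w^*\|\le2\sigma(w^*)/\mu$.*

**Proof:** Put $v=w-w^*$. One of these indices satisfies the gradient inequality. By convexity,

$$\mu\|v\|\le Q_j(w)\le\sigma(w^*)+\mu\|v\|/2.\qquad\square$$

We need quadratics with simple rational coefficients that pin a complicated point. The point will solve a system of quadratic equations with a special feature: a strongly convex quadratic with a very small gradient also vanishes there.

Write $w=(x,z)\in\mathbb R^n\times\mathbb R^n$, and let

$$\ell(w)=b+Gw,\qquad b\in\mathbb Q^n,\quad G\in\mathbb Q^{n\times2n},\quad\|b\|,\|G\|\le\eta\le\tfrac1{10}.\tag{1}$$

Consider the system

$$x_i+x_iz_i=\ell_i(w),\qquad z_i=x_i^2,\qquad i=1,\dots,n.\tag{2}$$

With $\circ$ denoting the entrywise product, it reads $\Phi(w)=0$, where

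$$\Phi(w)=w+\Theta(w)-(\ell(w),0),\qquad\Theta(w)=(x\circ z,\,-x\circ x).$$

Because $w^T\Theta(w)=0$, the function

$$E(w):=w^T\Phi(w)=\|w\|^2-x^T\ell(w)$$

is quadratic rather than cubic.

**Lemma 3** *System (2) has exactly one real solution $w^*$. It satisfies*

$$\|w^*\|\le2\eta,\qquad\|\Phi'(w^*)-I\|\le7\eta,\qquad\|\nabla E(w^*)\|\le6\eta.$$

**Proof:** We have $\|\Theta(w)\|\le\|w\|^2$ and $\|\Theta'(w)\|\le3\|w\|$. So $w\mapsto w-\Phi(w)$ maps the ball of radius $2\eta$ to itself, with derivative of norm at most $7\eta<1$. It has exactly one fixed point there.

Every real solution has $E(w)=0$. This gives $\|w\|\le\eta+\eta\|w\|$, so the solution lies in that ball. Lastly,

$$\|\nabla E(w^*)\|\le2\|w^*\|+\|\ell(w^*)\|+\eta\|w^*\|\le6\eta.\qquad\square$$

Fix a sufficiently small absolute rational constant $\beta\le1/10$. Let $q=2r$, take $c_1,\dots,c_r\in\mathbb Q^{2n}$ from Lemma 1, and set

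$$\alpha=\alpha(2n,r),\qquad\mu=\beta\alpha/2,\qquad\eta=\beta^3\alpha.\tag{3}$$

These numbers do not depend on $b$ or $G$, and $\eta\le\mu/2$. Define

$$Q_j^\pm(w)=E(w)\pm\beta c_j^T\Phi(w),\qquad j=1,\dots,r.$$

**Proposition 1** *The $q$ quadratics $Q_j^\pm$ pin $w^*$ with threshold $q/2+2n-1$ and margin $\mu$.*

**Proof:** They vanish at $w^*$. Their quadratic parts are at least $(1-\eta-\beta)\|w\|^2$, so they are convex. By Lemma 3,

$$\|\nabla Q_j^\pm(w^*)\mp\beta c_j\|\le13\eta\le\beta\alpha/2.$$

For $v\ne0$, at least $r-2n+1$ indices have $|c_j^Tv|\ge\alpha\|v\|$. For each of them, one sign gives $\nabla Q_j^\pm(w^*)^Tv\ge\mu\|v\|$. This leaves at most $r+2n-1$ quadratics. □

We now convert the quadratics to cuts. Let $\sigma$ be either a constant $\delta\in(0,\eta]$ or the function $\eta x_n$. Substitute $w=\beta u$ in $Q_j^\pm(w)<\sigma(w)$ and divide by $\beta^2$. The result has the form

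$$u^THu<\lambda(1,u),\tag{4}$$

where $H$ is rational and positive definite and $\lambda$ is a linear form on $\mathbb R^{2n+1}$.

A rational rectangular $B$ with $H=B^TB$ can be found in polynomial time. Take an $LDL^T$ factorization, write each pivot $a/a'$ as $aa'/a'^2$, and split $aa'$ into squares using its binary expansion. For $d=(d_0,u)$, define

$$Sd=\big(\lambda(d)+d_0,\ \lambda(d)-d_0,\ 2Bu\big).\tag{5}$$

Then $d$ clears this second order cone cut exactly when $d_0>0$ and $u/d_0$ satisfies (4).

**Proposition 2** *Let $m=2n+1$. The $q$ cuts (5) in $\mathbb R^m$ have the following properties.*

1. *Each has condition number at most 8.*
2. *If $\sigma(w^*)>0$, they are consistent.*
3. *If $(d_0,u)$ clears at least $q/2+m$ of them, then $d_0>0$ and $\|\beta u/d_0-w^*\|\le\sigma(w^*)/\eta$. In particular, no such direction exists if $\sigma(w^*)<0$.*

**Proof:** For part 2, use $d=(1,w^*/\beta)$. Part 3 follows from Proposition 1, Lemma 2 and $\eta\le\mu/2$.

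For part 1, since $\eta\le\beta^3$, the matrix $H$ is within $O(\beta)$ of $I$. Likewise $\lambda$ is within $O(\beta)$ of $d\mapsto c^Tu$ for a unit vector $c$. The implied constants are absolute. The matrices $S^TS$ and $M$ represent the forms

$$2\lambda(d)^2+2d_0^2+4u^THu\qquad\text{and}\qquad4\lambda(d)d_0-4u^THu.$$

When $H=I$ and $\lambda(d)=c^Tu$, the first has norm 6, and the second has eigenvalues $-4$ and $-2\pm2\sqrt2$. The condition number is therefore $6/(2\sqrt2-2)+O(\beta)$, which is less than 8 for small $\beta$. □

## 4 Algebraic preliminaries

**Definition 2** *Let $D\ge2$. A* $D$-construction *of length $T$ is a sequence of $T$ real numbers, each of which is one of the following:*

- *the number 1 or an entry of the input;*
- *a sum, difference, product or quotient of two earlier terms;*
- *a real root of a monic polynomial of degree at most $D$ whose coefficients are earlier terms.*

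*It* constructs *any vector whose entries occur in the sequence.*

The operations and the roots may be chosen arbitrarily for each input, so comparisons and coin flips are free. The model covers square roots and exact symmetric eigenvalue decompositions of order at most $D$. It also covers basic solutions of linear programs of any fixed size, by Cramer's rule. It does not include logarithms or the floor function.

A *$D$-tower* is a subfield of $\mathbb R$ obtained from $\mathbb Q$ by finitely many extensions, each of degree at most $D$.

**Lemma 4** *Let $f\in\mathbb Q[t]$ have degree $N\ge5$ and Galois group the full symmetric group. If $D<N$, then $f$ is irreducible over every $D$-tower.*

**Proof:** Each extension replaces the Galois group by a subgroup of index less than $N$. The alternating group on $N\ge5$ letters has no proper subgroup of such index. By induction, the Galois group always contains the alternating group, so it is transitive. □

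The next lemma turns an obstruction to computing a limit into an obstruction to computing interior directions.

**Lemma 5** *Let the input entries be rational polynomials in $\delta$. Let $Z\subseteq(0,1/10]\times(\mathbb R^m\setminus\{0\})$ be semialgebraic over $\mathbb Q$. Suppose that no vector with entries in a $D$-tower is a limit of vectors $d/\|d\|_\infty$ with $(\delta,d)\in Z$ and $\delta\to0$. Then there is $c>0$ such that every $D$-construction of a vector $d$ with $(\delta,d)\in Z$ has length at least $c\log\log(1/\delta)$.*

**Proof:** At a fixed additional cost, we may assume that $\delta$ is the only input. Fix a list of $T$ operations, with their operands and output positions. Let $J$ be the set of $\delta$ for which some choice of roots yields $(\delta,d)\in Z$.

The set $J$ has an existential description with $T$ quantified variables, in which the degrees and coefficients are bounded independently of $T$. By (A1) and Cauchy's root bound, $J$ either contains or misses the whole interval $(0,2^{-2^{CT}})$, where $C$ does not depend on the list. It suffices to show that $J$ misses it.

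Suppose instead that $J$ contains the interval. By semialgebraic choice, the terms of the construction can be taken to be semialgebraic functions of $\delta$. Their germs at $0^+$ generate ordered fields

$$\mathbb Q(\delta)=L_0\subseteq L_1\subseteq\dots\subseteq L_T,\qquad[L_{k+1}:L_k]\le D.$$

Let $F_k\subseteq\mathbb R$ be the field of limits of bounded germs in $L_k$. Then $F_0=\mathbb Q$.

Any $D+1$ bounded germs in $L_{k+1}$ satisfy a nontrivial linear relation over $L_k$. Divide it by its coefficient of largest absolute value and take limits. This gives a nontrivial relation over $F_k$, so $[F_{k+1}:F_k]\le D$.

Thus $F_T$ is a $D$-tower. The entries of $d(\delta)/\|d(\delta)\|_\infty$ are bounded germs in $L_T$, so their limits lie in $F_T$. This contradicts the hypothesis. □

## 5 The arithmetic lower bound

**Lemma 6** *For every $n\ge2$ and $\eta\in(0,1/10]$, there are $b$ and $G$ satisfying (1) for which $x_1^*$ is a root of a rational polynomial of degree $3^n$ with full symmetric Galois group.*

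**Proof:** We use the standard argument of double transitivity together with a transposition [13]. Take $G=(P,0)$, so that (2) becomes

$$x_i^3+x_i=b_i+(Px)_i,\qquad i=1,\dots,n.\tag{6}$$

Regard $(P,b)$ as complex parameters. The leading monomials $x_i^3$ are pairwise coprime, so the quotient algebra is free of rank $N=3^n$ over $\mathbb Q[P,b]$. At $(P,b)=0$ there are $N$ distinct solutions. The solutions therefore form an $N$-sheeted covering of the nonempty Zariski open set $U$ on which they are distinct.

For fixed $x\ne x'$, requiring both to solve (6) imposes two independent affine conditions on each row of $(P,b)$. The set of all such $(P,b,x,x')$ is an affine bundle over $\{x\ne x'\}$, so it is irreducible. Its part over $U$ is connected. Hence the monodromy group is doubly transitive.

Next consider the subfamily

$$x_i^3+x_i=0\quad(i<n),\qquad x_n^3+x_n=s+\sum_{i<n}3^ix_i.$$

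The $3^{n-1}$ values of the sum are at mutual distance at least 3. The critical values of $x^3+x$ are $\pm s_0$, with $|s_0|=2/\sqrt{27}$. At $s=s_0$, only the zero sum produces a multiple root, and that root is double. A small loop of $s$ about $s_0$ exchanges two solutions and fixes the others. The monodromy group is thus the full symmetric group.

The coordinate $x_1$ is not the same on all sheets, so by double transitivity it generically separates them. The characteristic polynomial of multiplication by $x_1$ lies in $\mathbb Q[P,b][t]$. By (A2) it has full symmetric Galois group over $\mathbb C(P,b)$, and hence over $\mathbb Q(P,b)$. By (A3), this remains true for some rational $(P,b)$ arbitrarily close to zero. □

**Theorem 2** *Let $n\ge2$ and $m=2n+1$, and let $q\ge2m$ be even. There is a family of $q$ second order cone cuts in $\mathbb R^m$, whose data are rational affine functions of a parameter $\delta\in(0,\eta]$, with the following properties.*

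1. *For every $\delta$, the cuts are consistent and have condition numbers at most 8.*
2. *For $D<3^n$, every $D$-construction of a direction that clears at least $q/2+m$ cuts has length at least $c\log\log(1/\delta)$, where $c=c(n,q)>0$.*

**Proof:** Take $\eta$ from (3), take $b$ and $G$ from Lemma 6, and let $\sigma=\delta$. Part 1 follows from Proposition 2.

For part 2 we may take $D=3^n-1$. Let $Z$ consist of the pairs $(\delta,d)$ for which $d$ clears at least $q/2+m$ cuts. By Proposition 2, every limit considered in Lemma 5 is a positive multiple of $(1,w^*/\beta)$. If its entries lay in a $D$-tower, so would $x_1^*$, contrary to Lemmas 4 and 6. Lemma 5 now applies. □

Consider any restart procedure in this model whose cost is bounded by a function of the dimensions and of $\max_i\kappa_i$ rounded up. The procedure of [16], with rational parameters and a fixed previous relaxation, is an example. For all small rational $\delta$, it must modify or discard more than $q/2-m$ of these cuts, on every outcome of its coin flips. Theorem 1 modifies at most $q/2$.

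## 6 Lower bounds in the bit model

In this section $\sigma=\eta x_n$ and $\gamma=\eta/(4n)$. Each $\ell_i$ will be $\gamma$ times a signed sum of at most four terms, each of which is 1 or a variable of smaller index. Then (1) holds, and the cuts can be written down in time polynomial in $n$ and $q$. The solution $w^*$ is obtained by solving $x_i+x_i^3=\ell_i$ in order. Note that $x_i^*$ has the sign of $\ell_i(w^*)$ and is no larger in absolute value.

**Theorem 3** *Let $n\ge2$ and $m=2n+1$, and let $q\ge2m$ be even. In time polynomial in $n$ and $q$, one can construct $q$ consistent rational second order cone cuts in $\mathbb R^m$, of condition number at most 8, such that every rational direction clearing at least $q/2+m$ of them has at least $2^{n-1}-O(1)$ bits.*

**Proof:** Use the repeated squaring chain

$$\ell_1=\gamma,\qquad\ell_{i+1}=\gamma z_i.\tag{7}$$

Then $0<x_i^*\le2^{-2^i}$ and $x_n^*\le x_{n-1}^*/4$, so the cuts are consistent. By Proposition 2, a direction clearing $q/2+m$ cuts has $\|\beta u/d_0-w^*\|\le x_n^*$. Hence

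$$0<\beta u_{n-1}/d_0\le2\cdot2^{-2^{n-1}},$$

which gives the bound. □

The problem PosSLP [1] asks whether an integer, given by a straight-line program that starts from 1 and uses $+$, $-$ and $\times$, is positive. It is not known to lie in NP; see [7]. Simulating such a program with doubly exponentially small numbers is an established technique [9, 23], which we adapt to (2).

**Theorem 4** *The following promise problem is PosSLP-hard under polynomial time many-one reductions. Given $q$ rational second order cone cuts in $\mathbb R^m$ of condition number at most 8, distinguish consistent instances from those in which every direction clears fewer than $q/2+m$ cuts. This holds with $q=2m^k$ for any fixed integer $k\ge2$.*

**Proof:** Let the program compute $v_0=1,v_1,\dots,v_s$. Replacing its output $v$ by $2v-1$, we may assume $v_s\ne0$. All its values are bounded by $B=2^{2^s}$. We build a system (2), with $n=O(s)$, in which $x_n^*$ has the sign of $v_s$. Proposition 2 then proves the theorem. We omit the stars on solution values.

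Start with $2s+2$ steps of (7), and call the last value $\tau$. Then $0<\tau\le2^{-2^{2s+2}}$, so

$$\tau(4B)^{s+2}<1.\tag{8}$$

*Products.* Suppose $|x_i|,|x_j|\le\tau$. Append two equations with right sides $\gamma(x_i+x_j)$ and $\gamma(x_i-x_j)$, and let $z',z''$ be their $z$-values. Each solves $z(1+z)^2=\ell^2$. As a function of $\ell^2$, this $z$ has derivative

$$\frac1{(1+z)(1+3z)}\in[1-4z,1].$$

Since $z\le\ell^2\le\tau^2/4$, the mean value theorem gives $z'-z''=4\gamma^2\rho\,x_ix_j$ with $\rho\in[1-\tau^2,1]$.

Now append an equation whose right side is $\gamma$ times one such difference, or $\gamma$ times a signed sum of two. Its solution is $x=\ell/(1+x^2)$. So at most five equations produce a variable equal to

$$4\gamma^3\rho\,x_ix_j\qquad\text{or}\qquad4\gamma^3(\rho\,x_ix_j\pm\rho'x_{i'}x_{j'}),\qquad\rho,\rho'\in[1-\tau,1].\tag{9}$$

Its absolute value is again at most $\tau$.

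*Simulation.* We represent $v_g$ by a ratio $V_g=f_g/h_g$ of two variables, with $h_g>0$, starting from $f_0=h_0=\tau$. If gate $g$ has operands $i$ and $j$, obtain $h_g$ by applying (9) to $h_ih_j$. Obtain $f_g$ by applying (9) to $f_if_j$ for a product, or to $f_ih_j\pm f_jh_i$ for a sum or difference. Then $V_g$ equals $\theta V_iV_j$ or $\theta V_i\pm\theta'V_j$, with $|\theta-1|,|\theta'-1|\le2\tau$.

We claim that $|V_g-v_g|\le\tau(4B)^{g+2}$. This is clear for $g=0$. If all earlier errors are at most $e=\tau(4B)^{g+1}<1$, then all earlier ratios are at most $2B$ in absolute value. The new error is then at most $3Be+8\tau B^2\le4Be$.

By (8), $f_s$ has the sign of the nonzero integer $v_s$. Listing $f_s$ last makes it $x_n$. □

By contrast, Theorem 1 distinguishes in polynomial time between consistent instances and those in which every direction clears fewer than $q/2$ cuts.

## 7 Small cones and semidefinite cuts

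### 7.1 Second order cones of bounded dimension

If we no longer require nonsingular cuts, the dimension of the cones need not grow.

**Theorem 5** *Fix $\varepsilon\in(0,1/2)$. For each $n\ge2$ there are systems of $q=n^{O_\varepsilon(1)}$ second order cone cuts, in $O(n^2)$ variables and with cones of dimension $O(\varepsilon^{-2})$, for which clearing more than $(1/2+\varepsilon)q$ cuts is hard in each of three senses.*

1. *For a consistent family depending on $\delta$, it needs $D$-constructions of length $\Omega_{n,\varepsilon}(\log\log(1/\delta))$ when $D<3^n$.*
2. *For a consistent rational system of polynomial size, it needs $2^{\Omega(n)}$ bits.*
3. *It is PosSLP-hard to distinguish consistent systems from those in which it is impossible.*

**Proof:** Put $R=\lceil(18/\varepsilon)^2\rceil$, and take $\eta=1/(70Rn)$ in (1). As in Shor's relaxation, replace $ww^T$ in $\Phi$ and $E$ by a symmetric matrix variable $W$. The resulting linear equations define an affine space $\mathcal A$ containing $(w^*,w^*w^{*T})$. From these equations, a direction $(v,V)$ of $\mathcal A$ satisfies

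$$\|v\|\le2\|V\|_F,\qquad|\operatorname{tr}V|\le3n\eta\|V\|_F.\tag{10}$$

Let $h=\xi+\xi'$, where $(\xi,\xi')\in\{\pm1\}^{4n}$ ranges over an 8-wise independent sample space of polynomial size (A4). For each $R$-tuple of such vectors, define the convex quadratic

$$Q(w,W)=\sum_{k=1}^R\big((h_k^Tw)^2-h_k^TWh_k\big).$$

It vanishes at $(w^*,w^*w^{*T})$.

Fix a nonzero direction $(v,V)$ and draw the tuple uniformly. The variables $X_k=h_k^TVh_k-2\operatorname{tr}V$ are independent and identically distributed, with mean zero and variance

$$s^2=4\sum_aV_{aa}^2+8\sum_{a\ne a'}V_{aa'}^2\ge4\|V\|_F^2>0.$$

By (A4), $\mathbb EX_k^4\le81s^4$, so $\mathbb E|X_k|^3\le9s^3$. By (A5), $\sum_kX_k\le-\varepsilon s\sqrt R$ with probability at least $1/2-\varepsilon$.

We have $\|h_k\|^2\le8n$ and $\|w^*\|\le2\eta$. Together with (10), this shows that on the event above, the derivative of $Q$ at $(w^*,w^*w^{*T})$ along $(v,V)$ is at least

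$$\big(2\varepsilon\sqrt R-6Rn\eta-64Rn\eta\big)\|V\|_F\ge35\|V\|_F.$$

So these quadratics pin the point in $\mathcal A$, with threshold $(1/2+\varepsilon)q$ and margin 1.

Parametrize $\mathcal A$ rationally. Each inequality $Q<\sigma$ then gives a cut of the form (5) in a cone of dimension $R+2$, and Lemma 2 again yields $\|w-w^*\|\le\sigma(w^*)/\eta$. Here $w$ is a rational affine function of $u/d_0$, with coefficients of polynomial length in the setting of §6. The proofs of Theorems 2, 3 and 4 now give the three statements. □

### 7.2 Semidefinite cuts

Consider a single cut $S(d)\succeq0$ of order $p$ that is positive definite for some $d$. If $S(d)$ has $t$ positive eigenvalues, then compressing the cut to the corresponding subspace gives a valid cut of order $t$ that $d$ clears. The number of positive eigenvalues is thus the analogue of the number of cuts kept.

**Theorem 6** *For a consistent semidefinite cut of order $p$, the following hold.*

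1. *A direction with at least $\lceil p/2\rceil$ positive eigenvalues can be found in a number of arithmetic operations polynomial in $m$ and $p$.*
2. *For odd $p\ge5$, there is a family on which a direction with more than $\lceil p/2\rceil$ positive eigenvalues needs $D$-constructions of length $\Omega_p(\log\log(1/\delta))$ when $D<p$.*
3. *For fixed $\varepsilon\in(0,1/4)$, obtaining more than $(3/4+\varepsilon)p$ positive eigenvalues is hard in the three senses of Theorem 5, with $p=n^{O_\varepsilon(1)}$.*

**Proof:** 1. Start with $X=0$ in the image of $S$. While $X$ is singular, consistency implies that some coefficient matrix $X'$ of $S$ has a nonzero compression to $\ker X$. A Schur complement shows that $X+tX'$ has larger rank for small $t\neq0$. It then has larger rank for all but at most $p$ values of $t$, so trying $t=1,\dots,p+1$ increases the rank. Once $X$ is nonsingular, symmetric Gaussian elimination tells us which of $\pm X$ to return.

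2. The polynomial $f=t^p-t-1$ has exactly one real root $\zeta$, and its Galois group is the full symmetric group [20]. Identify $d\in\mathbb R^p$ with the linear functional on $\mathbb R[t]/(f)$ given by $d(t^k)=d_k$ for $0\le k<p$. We perturb the classical Hermite form:

$$S_\delta(d)=H(d)+\delta d_0I,\qquad H(d)=\big(d(t^{i+j})\big)_{0\le i,j<p}.$$

Evaluation at $\zeta$ makes this positive definite.

Suppose that normalized directions with at least $(p+3)/2$ positive eigenvalues converge, as $\delta\to0$, to a vector $\bar d$ with entries in a $D$-tower $F$. Then $H(\bar d)$ has at most $(p-3)/2$ negative eigenvalues.

By Lemma 4, $F[t]/(f)$ is a field, so $H(\bar d)$ is nonsingular. Over $\mathbb R$ the algebra is $\mathbb R\times\mathbb C^{(p-1)/2}$, and the form splits orthogonally. On each complex factor it is $a\mapsto\operatorname{Re}(ca^2)$ with $c\ne0$, which is indefinite. So $H(\bar d)$ has at least $(p-1)/2$ negative eigenvalues, a contradiction. Lemma 5 applies.

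3. Take real symmetric anticommuting involutions $\Gamma_1,\dots,\Gamma_{R+1}$ of order $2^{R+1}$, given by the usual tensor products of Pauli matrices. The matrix $s_0I+\sum_ks_k\Gamma_k$ has eigenvalues $s_0\pm\|\bar s\|$ with equal multiplicities. Represent each cut of Theorem 5 in this way and form the direct sum. A cut that is not cleared has at most half of its eigenvalues positive. A positive fraction above $3/4+\varepsilon$ therefore requires clearing more than $(1/2+\varepsilon)q$ cuts. □

## 8 Conclusions

For well-conditioned second order cone cuts, a restart whose cost is independent of the thickness of the intersection can keep half of the cuts. In the algebraic model of §4, and in polynomial bit time, it cannot guarantee any larger fraction. Weakening or discarding many cuts is therefore unavoidable in procedures such as that of [16].

The hard instances have very thin intersections. The results do not conflict with bounds that depend on the radius of a ball inside the target set, and they do not concern the number of oracle calls.

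Two questions remain open. We have not shown that half of an arbitrary collection of singular cuts can be cleared in polynomial time, nor that the dependence on $\log\kappa$ in Theorem 1 can be removed. For a semidefinite cut, the best guaranteed fraction of positive eigenvalues is asymptotically $1/2$ when roots have degree less than its order. When eigenvalue computations of that order are allowed, we have only placed it between $1/2$ and $3/4$.

## A Appendix: Quoted results

**(A1)** Suppose a subset of $\mathbb R$ is defined by an existential formula with $T$ quantified variables and integer polynomials of degree at most $\Delta\ge2$ and coefficient length at most $L$. Then it has a quantifier-free description by integer polynomials of degree $\Delta^{O(T)}$ and coefficient length $L\Delta^{O(T)}$ [6, Chapter 14].

**(A2)** The Galois group over $\mathbb C(a_1,\dots,a_k)$ of a separable polynomial is the monodromy group of its roots [13].

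**(A3)** For a separable polynomial over $\mathbb Q(a_1,\dots,a_k)$, the rational specializations that preserve its Galois group are dense in $\mathbb R^k$. This is Hilbert's irreducibility theorem [15, Chapter 9].

**(A4)** An 8-wise independent sample space of $k$ unbiased signs can be listed in time polynomial in $k$ [2]. A polynomial $X$ of degree at most 2 in independent unbiased signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ [19, Chapter 9]. Both moments are unchanged under 8-wise independence.

**(A5)** Let $X_1,\dots,X_R$ be independent and identically distributed, with mean zero and variance $s^2>0$. The distribution function of $\sum_kX_k/(s\sqrt R)$ is uniformly within $\mathbb E|X_1|^3/(s^3\sqrt R)$ of the standard normal one. This is the Berry-Esseen theorem, with a constant covered by [10].
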